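# Replacing the Coin by a Fixed Sequence of Turns in Reactive Maze Navigation: a Sharp Curvature Threshold for Targets Far from the Walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized law of Matveev, Hoy and Savkin brings a Dubins car through a one-obstacle maze with probability one from each admissible initial state. We ask whether one sequence of turn directions can serve all these states at once. Let $R$ be the turning radius, and $r$ the least concavity radius of the curve on which avoidance is triggered. There is an explicit threshold $r_*$, equal to $\frac{1+\sqrt5}{2}R$ when the triggering distance is at least $3.62R$. If $r>r_*$ and the target is far enough from the walls, every sequence containing all finite words succeeds from all admissible states. For each $r\in(R,r_*)$, there are mazes, with the target arbitrarily far from the walls, in which every sequence fails from some admissible state.

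## 1 Introduction

Matveev, Hoy and Savkin [1,2] guide a Dubins car to a fixed target in a maze by three reflexes:

- **r.1)** Pursue the target when the obstacle is distant or receding.
- **r.2)** Turn at the maximal rate when the obstacle is close and getting closer.
- **r.3)** Toss a coin at each new encounter with the obstacle to choose the direction of these turns.

Their theorem gives arrival with probability one from every admissible initial state. The null set of bad tosses may depend on that state. Is there a sequence of tosses that is good for all states? If so, the coin can be replaced by a script written in advance.

The answer depends on the curvature of the walls. Since the car cannot turn on the spot, the angle at which it meets a wall sets the distance at which it follows that wall. This distance sets its next line of approach. At a nearly grazing encounter with a concavity of radius $r$, a lateral displacement is multiplied by $R/(r-R)$ for one turn direction and by $R/(r+R)$ for the other. The mean of these factors is one when $r/R$ is the golden ratio. We show that for targets far from the walls this is the exact threshold, apart from an explicit correction for short triggering distances. The range of failure lies within the hypotheses of [1,2].

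The law is related to the Pledge and Angulus algorithms [3,4], which concern a point with unrestricted turns. Scripts for robots on graphs are studied in [5,6]. On a finite graph, a script is obtained by treating the starting states one after another; here they form a continuum. Chaotic wall following was observed numerically for another controller in [7], and surviving sets of random interval maps with holes are studied in [8]. We know of no earlier answer to our question. From one-dimensional dynamics we borrow the comparison of the number of monotone branches with their total length [9], and the use of interval coverings [10].

## 2 Problem Setup and the Navigation Strategy

We keep the setting of [2]. The position $y$ and heading $\theta$ obey
$$\dot y=v(\cos\theta,\sin\theta),\qquad \dot\theta=u\in[-\bar u,\bar u],\qquad R:=v/\bar u .$$
The obstacle $D$ is compact. Its boundary is a Jordan curve without inner corners, made of finitely many regular arcs that are analytic up to their ends. The target is a point $\mathcal T\notin D$. Let $d=\operatorname{dist}_D[y]$. Let $\beta$ be the angle from the heading to the target, counted continuously from $\beta(0)\in(-\pi,\pi]$. Writing $b$ for the triggering distance $d_{\rm trig}$, the law is
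$$u=\begin{cases}-\sigma\bar u&\text{if } d\le b\text{ and }\dot d\le0,\\ \bar u\operatorname{sgn}\beta&\text{otherwise,}\end{cases}\tag{1}$$
with solutions in Filippov's sense.

A *maneuver* starts when the vehicle reaches $N:=\{d\le b\}$ from outside, possibly tangentially, and ends when it leaves $N$. The $i$th maneuver uses $\sigma=\sigma_i\in\{+,-\}$. We call $(\sigma_i)_{i\ge1}$ a *script*. In the randomized law, the $\sigma_i$ are independent tosses of a coin whose two sides have positive probability.

Let $R_D$ be the infimum of the curvature radii on the concavities of $\partial D$. Let $d_\star(D)$ be the supremum of the distances from $D$ within which the nearest point of $D$ is unique and there are no focal points. As in [2], the safety margin and the sensor range satisfy
$$3R<d_{\rm safe}+2R<b<\min\{d_\star(D),\,d_{\rm range},\,R_D-R\},\qquad \operatorname{dist}_D[\mathcal T]>b.\tag{2}$$
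An initial state is *admissible* if $\operatorname{dist}_D[y(0)]>b+2R$ and $\|y(0)-\mathcal T\|>2R$. A script *succeeds* from it if the vehicle reaches $\mathcal T$ in finite time while keeping $d\ge d_{\rm safe}$.

## 3 Main Results

Put $r:=R_D-b\in(R,\infty]$, $h:=\operatorname{dist}_D[\mathcal T]-b$, and
$$\lambda_1:=\frac{R}{\min\{r-R,\,b+R\}},\qquad \lambda_2:=\frac{R}{\min\{r+R,\,b-R\}},$$
$$r_*:=R\max\Big\{\frac{1+\sqrt5}{2},\ \frac{3b-4R}{2b-3R}\Big\}.$$
A direct calculation gives $\lambda_1+\lambda_2<2$ for $r>r_*$ and $\lambda_1+\lambda_2>2$ for $r<r_*$. Always $r_*<5R/3$, and $r_*/R$ is the golden ratio if $b\ge\frac{5+\sqrt5}{2}R$.

**Theorem 1.** *Let (2) hold and*
$$\Lambda:=\lambda_1+\lambda_2+2R/h<2.\tag{3}$$
*There is a finite word $W$, depending on $D,\mathcal T,R,b$, such that every script containing $W$ as a block succeeds from every admissible state. No letter after that block is used.*

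**Theorem 2.** *Let $R>0$, $b>3R$, $R<r<r_*$ and $h_0>0$. There are a target and an obstacle, bounded by segments and circular arcs, with the following properties.*

*(i) The conditions imposed on them by (2) hold, $R_D=b+r$, and $h\ge h_0$.*

*(ii) For every script, there is an admissible state from which the vehicle never reaches the target. This state can be taken at any sufficiently large distance from the target, headed to it.*

**Corollary 3.** *Under (2) and (3), the script that lists all finite words in order of length succeeds from all admissible states. With probability one, so does the random script. In the mazes of Theorem 2, no realization of the random script does so.*

The listing script does not depend on the maze. Condition (3) holds if $r>r_*$ and $h>2R/(2-\lambda_1-\lambda_2)$. In any fixed scene satisfying (2), it holds at all sufficiently low speeds. We do not settle the case $r=r_*$, or the case where $r>r_*$ but $h$ is too small for (3).

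## 4 Technical Facts Underlying the Proofs

From now on $h>R$, which follows from (3) and will hold in the mazes we construct.

### 4.1 Geometrical Preliminaries

The curve $C:=\partial N$ is a $C^1$, piecewise analytic Jordan curve. Let $\gamma(s)$ be its counterclockwise arclength parametrization, $T$ its unit tangent and $\nu$ its outer normal. Then
$$T'=k\nu,\qquad \nu'=-kT,\qquad -1/b\le k\le1/r .$$
If $r=\infty$, any large finite $r$ may be used below. The point $\gamma(s)-z\nu(s)$, $0\le z\le2R$, has *depth* $z$. Let $\psi(s,z)$ be a continuous branch of the angle from $T(s)$ to the direction of $\mathcal T$ at this point, and put $\psi(s):=\psi(s,0)$.

Hopf's theorem on turning tangents will be used in the following form.

**(H)** Let $\mathcal T$ lie on the left side of a directed piecewise smooth Jordan curve. Over one circuit, the angle from the tangent to the direction of $\mathcal T$ gains $2\pi$ if the right side is bounded, and $0$ otherwise.

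In particular, $\psi$ loses $2\pi$ per lap of $C$.

We also use the description of a maneuver started with $\beta=0$ from [2, Proposition 3, Remark 2 and their proofs].

- The vehicle first makes an *initial turn* with $u=-\sigma\bar u$. Its depth does not decrease, and the turn ends when the heading is $\sigma T$.
- Then $\sigma\dot s>0$, and finitely many phases of two kinds alternate. One is wall following at constant depth, with $\sigma\beta\ge0$. The other is a straight move with $\beta=0$ and nonincreasing depth.
- Wall following gives way to a straight move only when a convex part of $C$ lies just ahead. The converse switch requires a concave part.
- The margin $d_{\rm safe}$ is respected, and the vehicle leaves $N$ in finite time, moving straight to $\mathcal T$.

From an admissible state, every maneuver starts with $\beta=0$ [2, Section 3].

We state formulas for $\sigma=+$. For $\sigma=-$, reverse the direction of $s$ and replace $\psi$ by $\pi-\psi$.

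**Lemma 4.** *Let a maneuver start at $s_0$, where $\psi(s_0)=\alpha\in[0,\pi]$. Let its initial turn have centre $c$ and end at $(s_1,z_1)$, and let the vehicle leave $N$ at $s=t$.*

*(i) The point $s_1$ is the first zero of $(c-\gamma(s))\cdot T(s)$ in $s\ge s_0$. The angle $\omega:=\int_{s_0}^{s_1}k\,ds$ satisfies*
$$-\arctan\frac{R\sin\alpha}{b+R\cos\alpha}\le\omega\le\arctan\frac{R\sin\alpha}{r-R\cos\alpha}.\tag{4}$$

*(ii) For $\alpha\in(0,\pi)$, the depth $z_1$ is a $C^1$ function of $s_0$, and $dz_1=-\nu(s_1)\cdot dc$.*

*(iii) We have $\psi>-\pi/2$ on $[s_0,t]$ and $\psi(t)\le0$. After the initial turn,*
$$dz/ds=(1+kz)\tan\min\{\psi(s,z),0\}.\tag{5}$$

**Proof.** (i) Write $c-\gamma=pT+q\nu$. Then
$$p'=-1+kq,\qquad q'=-kp,\qquad (p,q)(s_0)=R(\sin\alpha,\cos\alpha),\qquad p(s_1)=0.$$
During the turn, the vehicle is at distance $R$ from $c$ and has depth in $[0,2R]$. Hence $-3R\le q\le R$ at all visited $s$. It follows that $p'<0$ there, which proves the first claim. Next,
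$$\frac{d}{ds}\Big[\int_{s_0}^sk+\arctan\frac{p}{r-q}\Big]=\frac{(r-q)(kr-1)}{p^2+(r-q)^2}\le0 .$$
With $r$ replaced by $-b$, the same identity has a nonnegative right side. Integration gives (4).

(ii) Since $p'$ is bounded away from zero, $s_1$ is locally Lipschitz in $c$. It remains to note that $z_1=R-q(s_1)$ and $q'(s_1)=0$.

(iii) Let $\vartheta$ be the angle from $T$ to the heading, so that $\psi(s,z)=\vartheta+\beta$. During the turn, $\vartheta\in[0,\pi]$ and $\dot\beta=\bar u+v\sin\beta/\|y-\mathcal T\|>0$, so $\psi(s,z)\ge0$. Afterwards, either $\vartheta=0\le\beta$, or $\beta=0$ and $\vartheta\in(-\pi/2,0]$. This gives (5), $\psi(t)\le0$, and $\psi(s,z)>-\pi/2$ along the path. The last inequality extends to all depths because the sign of $\cos\psi(s,z)$ does not depend on $z$. •

Suppose that $C$ is a circular arc between $s_0$ and $s_1$. The distance $\rho$ from $c$ to its centre then gives
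$$\begin{aligned}z_1&=R-r+\rho,&\rho^2&=r^2+R^2-2rR\cos\alpha&&\text{(concave, radius } r),\\ z_1&=R+a-\rho,&\rho^2&=a^2+R^2+2aR\cos\alpha&&\text{(convex, radius } a).\end{aligned}\tag{6}$$
In both cases $|\sin\omega|/\sin\alpha=R/\rho$.

### 4.2 The Return Maps and their Properties

Let $X\subset C$ be the set of *hit points*, that is, points that can be reached from outside $N$ by a straight move towards $\mathcal T$. We measure length on $C$ by $d\ell=|\sin\psi|\,ds$, the width across the line of sight. Then $X$ is identified with a finite union of points and bounded intervals.

For $x\in X$, let $F_\sigma(x)$ be the next hit point after a maneuver with sign $\sigma$, or $\mathcal T$ if there is none. Put $F_\sigma(\mathcal T)=\mathcal T$, and let $F_w$ be the composition along a word $w$. A derivative is taken to be zero where the value is $\mathcal T$.

**Lemma 5.** *For every $m$, the set $X$ splits into finitely many points and open intervals, called cells, with the following property. On each cell, each $F_w$ with $|w|\le m$ is either constant, possibly equal to $\mathcal T$, or strictly monotone and $C^1$. The same holds for $z_1$ and $t$.*

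**Proof.** By Lemma 4(iii), $[s_0,t]$ is shorter than one lap. So the number of phases in a maneuver is bounded in terms of the number of sign changes of $k$. The end of each phase is specified by a first-order formula in analytic functions on compact sets. Hence all the maps are definable in the o-minimal structure $\mathbb R_{\rm an}$. A definable function of one variable is, off a finite set, $C^1$ and either constant or strictly monotone on each remaining interval [11]. •

**Lemma 6.** *For all but finitely many $x\in X$, we have $|F_+'(x)|+|F_-'(x)|\le\Lambda$.*

**Proof.** Let $x$ lie in an open cell, with $\alpha\in(0,\pi)$. We first show that $|F_+'|\le|dz_1/d\ell|$. We may assume that $F_+$ is not constant near $x$.

Take a short interval $J\ni x$ and the two trajectories issued from its ends. Shortly after their initial turns, they cross a common normal of $C$, still at their depths $z_1$. From there they follow the unit field $V$ that equals $T$ where $\psi(s,z)\ge0$ and points to $\mathcal T$ where $\psi(s,z)\le0$. This field is locally Lipschitz. Almost everywhere its divergence is $0$ or $-1/\|y-\mathcal T\|$.

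Apply the divergence theorem between the two trajectories. The inflow through the normal is $|z_1(J)|$. The outflow through $C$ is the $\ell$-length of the arc $t(J)$, which is therefore at most $|z_1(J)|$. The subsequent move towards $\mathcal T$ preserves polar angles about $\mathcal T$ and decreases radii, so it does not increase $\ell$-length. This proves the inequality.

When the hit point moves by $ds_0$, the line of sight turns by at most $d\ell/h$. So $\|dc-T(s_0)\,ds_0\|\le R\,d\ell/h$. By Lemma 4,
$$\Big|\frac{dz_1}{d\ell}\Big|\le\frac{|\sin\omega|}{\sin\alpha}+\frac Rh\le g(\cos\alpha)+\frac Rh,$$
where
$$g(\tau):=\max\Big\{\frac{R}{\sqrt{r^2+R^2-2rR\tau}},\ \frac{R}{\sqrt{b^2+R^2+2bR\tau}}\Big\}.$$
For $\sigma=-$, the argument of $g$ changes sign. Since $g$ is convex on $[-1,1]$, we have $g(\tau)+g(-\tau)\le g(1)+g(-1)=\lambda_1+\lambda_2$. •

## 5 Proof of Theorem 1

We first show that each hit point has its own successful word of bounded length. We then combine these words by averaging.

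### 5.1 An Auxiliary Steering Rule and its Properties

A bound of the following kind is stated in [2, Section 5.1]. We need it at every hit point, and prove it with a different rule.

**Proposition 7.** *There is $n_0$ such that every $x\in X$ has a word $w$ of length $n_0$ with $F_w(x)=\mathcal T$.*

**Proof.** Let $s_f$ and $s_n$ be a farthest and a nearest point of $C$ from $\mathcal T$. Let $\Psi$ be the branch of $\psi$ that starts with the value $\pi/2$ at $s_f$ and tends to $-3\pi/2$ at the end of the lap.

Then $\Psi(s_n)=-\pi/2$. Indeed, a branch of $\log(y-\mathcal T)$ maps $N$ conformally onto a Jordan domain and makes the target direction constant. The points $s_f,s_n$ become rightmost and leftmost points of this domain, and the tangent turns by $\pi$ between such points.

Define the integer $\iota(x)$ by $\Psi(x)\in[0,\pi]+2\pi\iota(x)$. The rule is to take $\sigma=+$ if $\iota\ge0$ and $\sigma=-$ otherwise. Call the arc from $x$ to the exit point $t$ the *swept arc*. By Lemma 4(iii),
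$$\sigma(\Psi+\pi/2)>0\quad\text{on the swept arc.}\tag{7}$$
In particular, this arc neither contains $s_n$ nor passes through $s_f$.

Order $C\setminus\{s_n\}$ linearly by $s$. The segment from $t$ to the next hit point $x'$ is a *chord*. Chords are radial, so they do not cross. A hit point can coincide with an exit point only at a tangency. In that case, we regard each as shifted infinitesimally to the side of its own chord.

We claim that
$$\iota(x')=\begin{cases}\iota(x)&\text{if } x'\text{ lies in direction }\sigma\text{ from } t,\\ \iota(x)-\sigma&\text{otherwise.}\end{cases}\tag{8}$$
By Lemma 4(iii), $\Psi(t)\in[-\pi,0]+2\pi\kappa$, where $\kappa=\iota(x)$ for $\sigma=+$ and $\kappa=\iota(x)+1$ for $\sigma=-$.

Go along $C$ from the smaller to the larger end of the chord, and return along the chord. This Jordan curve has the interior of $N$ on its left, and hence also $s_n$ and $\mathcal T$. Both corners are right turns through angles in $[0,\pi]$. Put $\chi=1$ if the curve contains $s_f$, and $\chi=0$ otherwise. Its right side is unbounded exactly when $\chi=1$, so the gain in (H) is $2\pi(1-\chi)$.

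Computed directly, the gain is $2\pi(\iota(x')-\kappa+1-\chi)$ if $t<x'$, and $2\pi(\kappa-\iota(x')-\chi)$ if $x'<t$. This proves (8).

Thus $\iota$ moves monotonically towards $\{-1,0\}$ and never leaves this set once there. While $\iota$ keeps one value, all arcs and chords advance in one direction, so the swept arcs are disjoint.

The arcs swept with $\iota\in\{-1,0\}$ are disjoint as well. Let $G$ be the least interval containing those swept so far, and let $\sigma$ be the last sign. We show by induction that:

- the last exit point is the end of $G$ in direction $\sigma$;
- every point of $G$ lies on an arc swept with sign $\sigma$, or between the ends of an earlier chord with both ends in $G$.

If the next chord has direction $\sigma$, it leaves $G$ and the sign is retained. Otherwise the sign is reversed. Then $x'$ is not on an arc of sign $\sigma$, by (7). Nor is it between the ends of an earlier chord of $G$, since chords do not cross. So the new chord spans all of $G$. In both cases the next arc leads away from $G$, and the two properties persist.

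The set $\{\sin\psi=0\}\subset C$ consists of finitely many points and radial segments. Every swept arc meets it, and no hit or exit point is interior to such a segment. Hence the number of disjoint swept arcs is bounded. Since $\iota$ takes finitely many values, the number of maneuvers is bounded too. •

### 5.2 Completion of the Proof

Choose a multiple $m$ of $n_0$ with $(1-2^{-n_0})^{m/n_0}\le1/10$. Take the cells of Lemma 5, and let $\mu$ be the least length of an open cell. Let $w$ be uniformly distributed in $\{+,-\}^m$. By Proposition 7, each cell is sent to $\mathcal T$ with probability at least $9/10$. By Lemma 6 and the chain rule, $\mathbb E|F_w'|\le(\Lambda/2)^m$ off a finite set.

Start with the list of components of $X$, and apply independent copies of $w$ in turn. At each step, replace every listed interval $I$ by the images of its nonempty intersections with the cells, discarding those equal to $\mathcal T$. Points count as intervals, and repetitions are kept. The list always contains every image of a hit point that has not reached $\mathcal T$.

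Let $n_i$ be the size of the list after $i$ steps, and $L_i$ its total length. An interval $I$ meets at most $5+2|I|/\mu$ cells. Therefore
$$\mathbb E L_{i+1}\le(\Lambda/2)^m\,\mathbb E L_i,\qquad \mathbb E n_{i+1}\le\tfrac12\,\mathbb E n_i+\tfrac1{5\mu}\,\mathbb E L_i .$$
By (3), $\mathbb E n_i\to0$. So some finite word $W$ empties the list, which means $F_W\equiv\mathcal T$. When a script comes to the block $W$, the vehicle has either arrived or is at a hit point. •

## 6 Proof of Theorem 2

The maze will be a large frame around the target, cut by one narrow slot. We design the slot for an infinitely remote target and then bring the target to a finite distance.

The slot divides a thin bundle of trajectories into many parts and sends them through all sequences of nearly grazing encounters with its two walls. For every script, the total width of the parts grows. They are then laid side by side to cover the original bundle.

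Since $r<r_*<5R/3$, we have $\lambda_1=R/(r-R)>3/2$ and $\lambda_2>1/3$. Fix
$$g_1\in(3/2,\lambda_1),\qquad g_2\in(1/3,\lambda_2),\qquad g_1+g_2>2,\qquad g_0:=R/(3b).$$
Take $a\in(b,3b/2)$ with $\max\{R/(r+R),R/(a-R)\}>g_2$. Finally, choose $m$ so that
$$g_0g_2(g_1+g_2)^m>6M,\qquad M:=2^{m+2}.\tag{9}$$

### 6.1 The Limit Motion and the Building Blocks

In the *limit motion*, the target direction is vertically downwards. A maneuver consists of the initial turn followed by a solution of (5). Lemma 4 and (6) remain valid. The *gain* of an encounter is the absolute derivative of $z_1$ with respect to the horizontal position of the incoming line. It equals $|\sin\omega|/\sin\alpha$.

The slot has a left wall $C_-$ and a right wall $C_+$, which will be parts of $C$. A vehicle with sign $\sigma$ descends $C_\sigma$ and ascends $C_{-\sigma}$. Each wall starts at the top with a *shoulder*, a convex quarter circle of radius $a$. We postulate that a vehicle passing over the top of $C_{-\sigma}$ comes down the shoulder of $C_\sigma$ at the same depth, with $\beta=0$ where that wall becomes vertical. The frame will provide this.

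We extend the walls downwards one at a time, keeping the other vertical. Three kinds of pieces are used.

**Steps.** A step consists of two arcs of radius $a$, joined by a segment if necessary. It is vertical at both ends and nowhere horizontal. Its *size* is its horizontal extent. It is an *advance* if it leads towards the other wall, and a *retreat* otherwise.

By (5), an ascending vehicle keeps its depth on all steps, and a descending one keeps it on advances. On a retreat of size $e$, a descending vehicle of depth $z$ moves vertically. If $z>e$, it continues the same maneuver at depth $z-e$. If $0<z<e$, it leaves $N$ transversally, along the vertical line lying at distance $z$ behind the upper end of the step.

**Pads.** A pad is an advancing piece with a marked point, where it makes a small angle $\alpha$ with the vertical. Below this point lies a concave arc of radius $r$ and angular size $R\alpha/(r-R)$. Above it lies an arc of angular size $\alpha$, concave of radius $r$ if $r+R\le a-R$ and convex of radius $a$ otherwise. Arcs of radius $a$ return the wall to the vertical at the ends. Vehicles passing along a pad keep their depth.

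Let a vehicle hit the marked point. For a circle, the corresponding bound in (4), written with its radius, is an equality. So the initial turn ends on the lower arc for the descending sign, and on the upper arc for the ascending sign. Apply (6) with the angles $\alpha$ and $\pi-\alpha$. The ascending depth is $2R-\zeta$, where $\zeta$ increases with $\alpha$ and is of exact order $\alpha^2$. We call $\zeta$ the *label* of the pad. For some $K=K(R,r,a)$ and all small $\zeta>0$:

- the horizontal extent of the pad and the descending depth both lie in $(0,K\zeta)$;
- near the marked point, the descending gain exceeds $g_1$ and the ascending gain exceeds $g_2$.

Suppose that a vehicle descends the part of a wall built so far and reaches its end at depth $z>0$. To *serve* it by a pad with label $\zeta$ on a prescribed wall, we proceed as follows.

1. Retreat its wall by $z+3K\zeta$ and the other wall by $3K\zeta$. The vehicle now falls along a line at distance at least $3K\zeta$ from both walls.
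2. Advance the prescribed wall to $2K\zeta$ beyond this line. Use a step, then the pad with its marked point on the line, then another step.

The walls stay disjoint, and the vehicle next meets $N$ at the marked point.

**Teeth.** A tooth is an L-shaped protrusion: a horizontal bar of thickness $4b$ ending in an upright post of width $4b$. The post is capped by a semicircle of radius $2b$. Its back side, which faces its own wall, contains a small step that makes the post thinner downwards. All other corners are rounded with radius $a$.

Let a falling vehicle hit the cap at a small horizontal distance $\xi>0$ from the front side, and take the ascending sign. By (6), it acquires the depth
$$R+2b-\sqrt{(2b-R)^2+2R\xi}=2R-O(\xi),\tag{10}$$
with gain exceeding $g_0$. It passes over the cap and down the back side, where the small step acts as a retreat. It then climbs the wall, and loses further depth only at the small steps of higher teeth. The total loss is the *label* of the tooth. Any small positive labels that increase downwards along each wall can be realized.

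### 6.2 The Slot and its Properties

**The list of pieces.** For each *pattern* $u=(u_0,\dots,u_{m+1})\in\{+,-\}^{m+2}$, we use one tooth on $C_{u_0}$. For each $1\le i\le m+1$ and each word $v$ of length $i-1$, we also use a pad $P(u,v)$ on $C_{u_i}$. This pad is *final* if $i=m+1$.

The *ascending child* of the tooth is $P(u,\varnothing)$. A non-final pad $P(u,v)$ has the ascending child $P(u,v(-u_i))$ and the *descending child* $P(u,vu_i)$. There are four more pads: $Q_1,Q_2,Q_3$ on $C_+$, and $Q_4$ on $C_-$.

Number the teeth and non-final pads $P$ by $1,\dots,n$, with parents before children. Piece $j$ gets the label $\varepsilon^j$, where $\varepsilon>0$ is small. The final pads and the $Q_i$ get the label $\varepsilon^{n+1}$.

*Rider* $j$ is a reference vehicle that starts down the wall opposite to piece $j$ at depth $2R-\varepsilon^j$. Each wall also has a *last rider*, numbered $n+1$, which starts at depth $2R-\varepsilon^{n+1}$.

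**Placing the pads.** For $j=1,\dots,n$ in turn, serve rider $j$ by the ascending child of piece $j$. Serve the vehicle descending from that pad by its descending child, and continue until a final pad is placed. This places each $P(u,v)$ exactly once. At stage $n+1$, serve the last rider of $C_+$ by $Q_1$, and the successive descending vehicles by $Q_2,Q_3,Q_4$.

We must check that no rider leaves $N$ before its stage. Stage $j\le n$ includes a *main* amount of retreat, equal to the current depth of rider $j$. All pads placed from that stage on have labels at most $\varepsilon^{j+1}$. Apart from the main amounts, the retreats from stage $j$ on therefore total at most $K'\varepsilon^{j+1}$ on each wall, where $K'$ does not depend on $\varepsilon$.

Let $j'$ be the next rider on the same wall as rider $j$. The main amount of stage $j$ leaves it with depth $\varepsilon^j-\varepsilon^{j'}$. So until it is served, its depth is at least
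$$\varepsilon^j-(1+K')\varepsilon^{j+1}\ge\varepsilon^j/2$$
for small $\varepsilon$. Later riders are deeper still. The first rider on each wall keeps depth $2R-O(\varepsilon)$ until it is served.

In particular, the last rider of $C_-$ retains depth at least $\varepsilon^n/2$. For small $\varepsilon$, this exceeds the descending depth $z_*<K\varepsilon^{n+1}$ of $Q_4$. We enlarge the retreat of $C_-$ just above $Q_4$ so that this rider also has depth exactly $z_*$. Now $\varepsilon$ is fixed.

**Placing the teeth.** For a small $\delta>0$, define two intervals of states of descending vehicles:

- $I_+$: depths within $3\delta$ of $2R-\varepsilon^{n+1}$, on the normal just below the shoulder of $C_+$;
- $I_-$: depths within $\delta$ of $z_*$, on the normal at the current lower end of $C_-$.

Below this normal, retreat both walls by $20b$. The vehicles from $I_-$ then fall through a vertical strip of width $2\delta$. Divide the strip into $M$ equal parts.

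Place the $M/2$ teeth of each wall far apart, with labels increasing downwards. Assign to them the parts in that wall's half of the strip, the outer parts going to the higher teeth. Put the front side of each tooth three quarters of the way across its part, counting from the outer edge. Teeth of opposite walls do not meet.

Let $J_u\subset I_-$ correspond to the outer half of the part assigned to pattern $u$. It has length $\delta/M$. Its vehicles miss all higher teeth and hit their own tooth transversally.

We say that an interval of states *covers* $I_\sigma$ under a word $w$ if it contains finitely many compact intervals $J$ with the following two properties.

- Vehicles from $J$ that use the signs $w$ enter and leave $N$ only transversally. They then arrive at the normal carrying $I_\sigma$, at a depth $f_J$ that depends continuously on the initial state.
- The open intervals between the values of $f_J$ at the two ends of $J$ together contain $I_\sigma$.

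**Proposition 8.** *For small $\delta$, the final pads can be shifted horizontally by $O(\delta)$ so that the following hold.*

*(i) $I_-$ covers $I_{w_{m+1}}$ under every word $w=w_0\dots w_{m+1}$.*

*(ii) $I_+$ covers $I_-$ under each of the words $(-)$, $(+-)$, $(++-)$, $(+++-)$. It covers $I_+$ under $(++++)$.*

*(iii) For each $\sigma$, the vehicles falling from above the slot cover $I_\sigma$ under the one-letter word $\sigma$.*

**Proof.** (i) Consider the $2^m$ patterns with $u_0=-w_0$ and $u_{m+1}=-w_{m+1}$. A vehicle from $J_u$ ascends from its tooth. By (10), it comes down the other wall at a depth within $O(\delta)$ of that of the corresponding rider.

For small $\delta$, it then hits $P(u,\varnothing),P(u,w_1),\dots,P(u,w_1\dots w_m)$ in turn, each within $O(\delta)$ of the marked point. From the final pad it ascends, and arrives within $O(\delta)$ of the centre of $I_{w_{m+1}}$. Between the initial turns, differences of depth or horizontal position are preserved. So the resulting map is monotone on $J_u$, and its image has length at least
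$$\frac\delta M\,g_0\,g_2\,g_1^{A}g_2^{m-A},\qquad A:=\#\{1\le i\le m:\ u_i=w_i\}.$$
Summing over the patterns gives $\delta g_0g_2(g_1+g_2)^m/M$. By (9), this exceeds $6\delta\ge|I_\pm|$.

Each final pad is used by exactly one pair $(u,w)$. It can be shifted by $O(\delta)$ at the expense of its two adjacent advancing steps. This changes no retreat, and so does not affect the other maps. The resulting depth varies monotonically with the shift, at a rate exceeding $g_2$.

Hence the left end of each image can be put anywhere within $4\delta$ of the centre of $I_{w_{m+1}}$, while the length bound persists. Laying the images side by side with small overlaps gives the covering.

(ii) The first three words make the vehicle ascend from $Q_1,Q_2,Q_3$, respectively. The fourth makes it descend from $Q_4$. In each case, the centre of $I_+$ goes to the centre of $I_-$, with total gain greater than $g_2>1/3$. The fifth word makes the vehicle ascend from $Q_4$. It fixes the centre of $I_+$, with total gain greater than $g_1^3g_2>9/8$.

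(iii) Let the vehicle hit the shoulder of $C_{-\sigma}$ near its lower end and ascend. By (6), the depths so obtained fill an interval with right end $2R$, independent of $\varepsilon$. For small $\varepsilon$, it contains $2R-\varepsilon^{n+1}$ in its interior. •

### 6.3 Completion of the Proof

Let the slot extend from height $0$ to height $-Y$, well below the teeth, and round its lower corners with radius $a$. Put $\mathcal T=(0,-H)$ with $H$ large. Let $N$ be the frame between the squares centred at $\mathcal T$ with half-sides $H$ and $H-Y$. Round their corners with radius $a$, and cut the slot through the upper side.

Then $C=\partial N$ is a $C^1$ Jordan curve made of segments and circular arcs. Its least concavity radius is $r$, and each of its points is touched from inside $N$ by a disc of radius $a>b$. Put
$$D:=\{y\in N:\ \operatorname{dist}(y,C)\ge b\}.$$
This set is bounded by the inner parallel curve of $C$, its $b$-neighbourhood is $N$, and $R_D=b+r$. Since $C$ has a tubular neighbourhood, $d_\star(D)>b$. Also $h\to\infty$ as $H\to\infty$. This proves (i) of the theorem.

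A vehicle with sign $\sigma$ that passes over the top of $C_{-\sigma}$ travels around the outside of the frame. There $\sigma\beta$ stays in $[\pi/4-o(1),\,3\pi/4+o(1)]$, so its depth is constant. It comes down $C_\sigma$, as postulated.

Near the slot, the target direction converges uniformly to the vertical as $H\to\infty$. The initial turn, the solutions of (5), and transversal entries and exits depend continuously on the initial state and on $1/H$. For (5), this holds because the right side is Lipschitz in $z$. Proposition 8 involves finitely many words and compact intervals $J$. Hence, for large $H$, the true maps $f_J$ are defined, continuous, and uniformly close to the limit ones. All the coverings persist. Fix such an $H$ with $h\ge h_0$.

Take any script. Remove its first letter, and split the rest into the words of Proposition 8: use (i) after a letter $-$, and (ii) after a letter $+$. This is always possible.

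Let $E_i$ be the set of initial lines, in the intervals from (iii), for which the vehicle starts each of the first $i$ words in one of the intervals $J$ belonging to that word. These sets are compact and nested. They are nonempty, since by the intermediate value theorem any point can be pulled back through the coverings.

A line in $\bigcap_iE_i$ gives a trajectory with infinitely many maneuvers. The time spent on each word is bounded below, so the trajectory continues forever and never reaches $\mathcal T$. Any sufficiently remote point of this line above the frame, with the heading directed to $\mathcal T$, is the required admissible state. •
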